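# Worst-case transmission counts of event-triggered output feedback controllers for analytic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim is to determine how many transmissions the output-based rule $|e|\le\sigma|y|$ generates when Zeno behavior is removed by a waiting time $T$. We consider undisturbed real-analytic loops, thresholds $\sigma\le\sigma_0<1$, small $T$, and initial states in an invariant sublevel set of an analytic Lyapunov function. For each such loop, we find the worst-case number of transmissions in a unit of time, up to constants independent of $T$ and $\sigma$. It is governed by one index $\kappa$ of the loop without network, which is zero, infinite, or a rational number not smaller than one. For $T\le\sigma$, the count has order $1/\sigma$ if $\kappa=0$, order $(1+\ln(\sigma/T))/\sigma$ if $\kappa=1$, and order $(T/\sigma)^{1/\kappa}/T$ otherwise. No observability is assumed, every rational index above one occurs, and the result fails for smooth systems. For linear systems, the index is given by a rank test.

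## I. Introduction

Event-triggered control is meant to save communication by transmitting only when the sampling error becomes large compared with the measured signal [3]. When this signal is an output rather than the state, the threshold vanishes with the output, and transmissions may accumulate [4]–[6]. Abdelrahim, Postoyan, Daafouz and Nešić [1] remove the accumulation for nonlinear systems by suspending the rule for a time $T$ after each transmission, and they prove asymptotic stability for every $T$ below an explicit bound. Related mechanisms are studied in [7], [8].

The resulting guarantee on the traffic is $1/T$ transmissions per unit of time, exactly as for periodic sampling. It is thus natural to ask how much of the Zeno behavior survives the regularization. The stability analysis of [1] does not answer this question. For linear systems, $T$ is known to be the exact minimum inter-transmission time, but the amount of transmissions is tuned by heuristics and simulations [2].

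In this paper, we answer the question in the worst case, for analytic loops, relative thresholds below one, and initial states in an invariant Lyapunov sublevel set. We obtain matching upper and lower bounds for each individual loop. As $T\to0$, the count stays bounded, grows like $\ln(1/T)$, or grows like a rational power of $1/T$. The powers are caused by a particular feature of [1]: the error contains both the output and the control input, whereas the threshold contains only the output. The two output feedback examples of [1] turn out to belong to different classes. The Lorenz system has order $\ln(1/T)$, while the linear example has order $T^{-2/3}$. Including the input in the threshold reduces every power to at most a logarithm.

The closest earlier results are of two kinds. The works [5], [6] decide whether a positive minimum inter-event time exists or Zeno behavior occurs, and do not count the events left after regularization. The works [9], [10] describe inter-event times of planar linear systems under state feedback, and [11] computes traffic metrics of a given linear state feedback loop by abstractions. In contrast, we treat nonlinear output feedback in any dimension, uniformly in both tuning parameters, although only up to constant factors. Our main tool is a covering estimate for the times at which the output is small compared with its Lie derivatives. For polynomials, such estimates are classical and related to Cartan's lemma. Our output is not smooth, since it is perturbed at every transmission. We handle this by showing that each time has boundedly many bad scales, an idea familiar from quantitative stratification [12].

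## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line. They may depend on the loop and on the data of the assumptions, but never on $T$, $\sigma$, the solution, or the scales $r,\ell$ used below. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. Analytic means real analytic on the whole space. Given a vector field $f_0$, the Lie derivative of a map $\psi$ is $L\psi:=\frac{\partial\psi}{\partial x}f_0$.

We use two known facts. The short proof of the first is recalled in the Appendix.

**Lemma 1.** *Let $f_0,\psi$ be analytic and let $K$ be compact. For every sufficiently large $n$, there is $C$ such that $|L^{n+1}\psi|\le C\max_{0\le i\le n}|L^i\psi|$ on $K$.* □

**Lemma 2** ([13], [14]). *Let $\mu:(0,1]\to(0,\infty)$ be definable in $\mathbb R_{\rm an}$, that is, its graph is described by a first-order formula in real polynomials and analytic functions restricted to compact boxes. Then $\mu(r)/r^k$ has a finite positive limit as $r\to0$, for some rational $k$.* □

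## III. Problem statement

As in [1], the plant and the controller are
$$\dot x_p=f_p(x_p,\hat u),\quad y=g_p(x_p),\qquad \dot x_c=f_c(x_c,\hat y),\quad u=g_c(x_c,\hat y),$$
where $\hat y,\hat u$ are the last transmitted values. Let $x:=(x_p,x_c)$, $h(x):=g_p(x_p)$ and $e:=(e_y,e_u):=(\hat y-y,\hat u-u)$. If the controller is static or is wired to the actuator, we drop $e_u$. With transmission times $0=t_0<t_1<\cdots$, possibly finite in number, we obtain
$$\dot x=f(x,e),\quad \dot e=g(x,e)\quad\text{on }[t_j,t_{j+1}),\qquad e(t_j)=0, \tag{1}$$
where $f=(f_p,f_c)$ and $g=-\big(\frac{\partial g_p}{\partial x_p}f_p,\frac{\partial g_c}{\partial x_c}f_c\big)$. The state $x$ is continuous.

The mechanism of [1] allows flow when $\gamma^2W^2(e)\le\delta(y)$ or $t-t_j\le T$. We take $W(e)=|e|$ and $\delta(y)=\gamma^2\sigma^2|y|^2$, as in both of its output feedback examples. We only use the following two properties.

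- **(R1)** For $j\ge1$, $t_j-t_{j-1}\ge T$ and $|e(t_j^-)|\ge\sigma|y(t_j)|$.
- **(R2)** For each $t\in[t_j,t_{j+1})$, there is $s\in[\max\{t_j,t-T\},t]$ with $|e(s)|\le\sigma|y(s)|$.

For the mechanism of [1], (R2) holds with $s=t_j$ or $s=t$. Both properties also hold for periodic event-triggered control [8], in which $|e|>\sigma|y|$ is tested at the multiples of $T$. By a *solution* we mean a maximal solution of (1) satisfying (R1) and (R2).

The model of [1] permits jumps with $e(t_j^-)=0$, for instance at the origin. These jumps change nothing and need no packet. We therefore denote by $N(a,b]$ the number of $t_j\in(a,b]$ with $e(t_j^-)\ne0$, and we call these transmissions *effective*. Our goal is to find the order of the largest possible value of $N(0,1]$.

## IV. Main results

We first state the assumptions, then define the index, and then give the classification. Let $f_0:=f(\cdot,0)$ and $g_0:=g(\cdot,0)$. Let $\varphi_t$ be the flow of $f_0$, which we call the nominal flow. Note that the first block of $g_0$ is $-Lh$.

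**Assumption 1.** *The maps $f_p,g_p,f_c,g_c$ are analytic.* □

**Assumption 2.** *There are an analytic, radially unbounded $V\ge0$, a level $v>0$ and $\sigma_0\in(0,1)$ such that*
$$\langle\nabla V(x),f(x,e)\rangle<0\quad\text{whenever } V(x)=v,\ |e|\le\sigma_0|h(x)|. \tag{2}$$
*Moreover, $g_0$ does not vanish identically on $K:=\{V\le v\}$.* □

Inequality (2) follows from the dissipation inequality in [1, Assumption 1], with the above $W$ and with $\delta(y)=\gamma^2\sigma_0^2|y|^2$. If that inequality is only local, $v$ is taken small. The restriction $\sigma_0<1$ is mild, as otherwise (2) would keep $K$ invariant with the sensor disconnected ($\hat y=0$).

Let $Y(x,r):=\max_{0\le t\le r}|h(\varphi_t(x))|$. The *index* of the loop on $K$ is
$$\kappa:=\inf\Big\{k\ge0:\ \exists C\ \ \forall x\in K,\ r\in(0,1],\quad |g_0(x)|\le Cr^{-k}\,Y(x,r)\Big\}, \tag{3}$$
with $\inf\emptyset=\infty$. It measures how hard it is to bound the speed of the error from a short record of the nominal output. Finally, let $\lambda:=\min\{T/\sigma,1\}$ and
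$$\Phi_\kappa(\lambda):=\begin{cases}\lambda&\kappa=0,\\ \lambda\,(1+\ln(1/\lambda))&\kappa=1,\\ \lambda^{1/\kappa}&1<\kappa<\infty,\\ 1&\kappa=\infty.\end{cases}$$

**Theorem 1.** *Under Assumptions 1 and 2, the index $\kappa$ is $0$, $\infty$, or a rational number not smaller than $1$. There exist $T_0,c,C>0$ such that the following hold for all $T\in(0,T_0]$ and $\sigma\in(0,\sigma_0]$.*

*(a) Every solution with $x(0)\in K$ is defined for all $t\ge0$, stays in $K$, and satisfies*
$$N(s,s+S]\le C(1+S)\,\frac{\Phi_\kappa(\lambda)}{T}\qquad\forall s,S\ge0.$$

*(b) There is $x_0\in K$, depending on $T$ and $\sigma$, such that every solution with $x(0)=x_0$ satisfies*
$$N(0,1]\ge c\,\frac{\Phi_\kappa(\lambda)}{T}-2.$$
□

Thus $\Phi_\kappa(\lambda)$ is, up to constants, the worst-case fraction of the periodic traffic that the event-triggered controller still uses. It depends on the tuning only through $T/\sigma$, and it tends to zero with $T/\sigma$ if and only if $\kappa<\infty$. For $1<\kappa<\infty$, the proof exhibits a burst of duration of order $\lambda^{1/\kappa}$, with a rate of order $1/T$. These power laws concern the worst initial state, and we do not claim that they are typical.

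The next result shows that the list of exponents cannot be shortened, and that analyticity cannot be replaced by smoothness.

**Proposition 1.** *(a) Every rational number larger than $1$ is the index of a polynomial plant with a linear controller satisfying Assumption 2.*

*(b) There is a $C^\infty$ plant with a static feedback which satisfies Assumption 2 and for which, for all small $T$ and all $\sigma\le\sigma_0$, some solution starting in $K$ has $N(0,1]\ge 1/(20T)-1$.* □

In contrast with (b), static feedbacks always have $\kappa\le1$ under Assumptions 1 and 2, because $g_0=-Lh$ (see (7) in the Appendix).

**Example 1.** Consider the Lorenz loop of [1],
$$\dot x_1=a_1(x_2-x_1),\quad \dot x_2=a_2x_1-x_2-x_1x_3+u,\quad \dot x_3=x_1x_2-a_3x_3,$$
with $y=x_1$, $u=-(a_1p_1/p_2+a_2)\hat y$ and positive parameters. For $V=p_1x_1^2+p_2(x_2^2+x_3^2)$,
$$\tfrac12\dot V=-p_1a_1x_1^2-p_2x_2^2-p_2a_3x_3^2-(p_1a_1+p_2a_2)x_2e.$$
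Hence Assumption 2 holds for every $v$ when $\sigma_0$ is small. The feedback is static, and $g_0=a_1(x_1-x_2)$ does not vanish identically on $K\cap\{y=0\}$. Therefore $\kappa=1$. For fixed $\sigma$, the worst-case count has exact order $\ln(1/T)$, although the $x_3$-axis is unobservable. □

## V. Linear systems

We now suppose that
$$f(x,e)=\mathcal A_1x+\mathcal B_1e,\qquad g(x,e)=\mathcal A_2x+\mathcal B_2e,\qquad h(x)=\overline Cx, \tag{4}$$
with $\mathcal A_1$ Hurwitz and $\mathcal A_2\neq0$. Assumption 2 holds with a quadratic $V$ and a small $\sigma_0$. By homogeneity, Theorem 1(a) then bounds $N$ for all initial states. Let $\mathcal O_k$ be the matrix with block rows $\overline C,\overline C\mathcal A_1,\dots,\overline C\mathcal A_1^k$.

**Proposition 2.** *The index of (4) is the least integer $k\ge0$ such that $\ker\mathcal O_k\subset\ker\mathcal A_2$, and it is infinite if there is no such integer.* □

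This is a counterpart, for the functional $\mathcal A_2x$, of Seidman's description of the cost of fast controls [15]. In particular, the only powers of $1/T$ that occur for linear loops are $\frac12,\frac23,\frac34,\dots$ and $1$.

For oscillating loops with one output, a logarithmic cost is paid by every nonzero solution and persists in time.

**Proposition 3.** *Consider (4) with a scalar output. Suppose that $(\overline C,\mathcal A_1)$ is observable and that $\mathcal A_1$ has no real eigenvalue. There are $c,\epsilon>0$ such that, for $\sigma\le\epsilon$ and $T\le\epsilon\sigma$, every solution with $x(0)\ne0$ satisfies*
$$\liminf_{S\to\infty}\frac{N(0,S]}{S}\ge\frac c\sigma\ln\frac\sigma T.$$
□

When $\kappa=1$, this matches Theorem 1(a), and so gives the order of the long-run rate of every nonzero solution.

**Example 2.** The linear example of [1], taken from [4], is
$$\dot x_p=\begin{pmatrix}0&1\\-2&3\end{pmatrix}x_p+\begin{pmatrix}0\\1\end{pmatrix}\hat u,\qquad \dot x_c=\begin{pmatrix}0&1\\0&-5\end{pmatrix}x_c+\begin{pmatrix}0\\1\end{pmatrix}\hat y,$$
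with $y=(-1\ \ 4)x_p$ and $u=(1\ \ {-4})x_c$. The kernel of $\mathcal O_2$ is spanned by $x^*=(64,16,88,1)$. We have $\mathcal A_2x^*=(0,-21)$ and $\overline C\mathcal A_1^3x^*=-441$. Hence $\kappa=3$, and the worst-case count has order $\sigma^{-1/3}T^{-2/3}$ for $T\le\sigma$. The characteristic polynomial of $\mathcal A_1$ is $(s^2+s+1)^2$, so Proposition 3 also applies. □

## VI. Thresholds that include the input

The power laws can be removed by changing the threshold. Let $\psi:=h$ if $e=e_y$, and let $\psi(x):=(y,g_c(x_c,y))$ otherwise. The following bound needs no Lyapunov function. It therefore also covers bounded solutions whose stability is certified by a nonsmooth $V$, as allowed in [1].

**Corollary 1.** *Let Assumption 1 hold, let $K$ be any compact set, and replace $|y|$ by $|\psi(x)|$ in (R1) and (R2). There are $T_0,C>0$ such that, for $T\le T_0$ and $\sigma\le1$, every solution that stays in $K$ satisfies $N(s,s+S]\le C(1+S)\Phi_1(\lambda)/T$ for all $s,S\ge0$.* □

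For a controller without feedthrough, $\psi=(y,u)$, and a mechanism that computes $e_u$ already has this signal. Thresholds involving $u$ are used in [4], and Corollary 1 quantifies their benefit. For linear loops, the feasibility argument of [1, Section V] applies with $\overline C$ replaced by the matrix of $\psi$, so asymptotic stability is retained for small $\sigma$ and $T$. In Example 2, this change lowers the order from $T^{-2/3}$ to at most $\ln(1/T)$.

## VII. Conclusion

For analytic loops satisfying Assumption 2, we have determined the order of the worst-case traffic of time-regularized output feedback with a relative threshold. A single index of the nominal loop separates bounded, logarithmic and power-law growth. The long-run rate from typical initial states when $\kappa>1$, and the effect of measurement noise, are not settled here.

## Appendix

**Proof of Lemma 1.** The ring of analytic germs at a point is Noetherian. The ideals generated by the components of $\psi,\dots,L^n\psi$ therefore stabilize. Thus $L^{n+1}\psi=\sum_{i\le n}A_iL^i\psi$ near that point, for some $n$ and analytic matrices $A_i$. Applying $L$ gives such an identity for every larger $n$, on the same neighborhood. A finite cover of $K$ by slightly smaller neighborhoods concludes the proof. □

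**Proof of Theorem 1.** We decrease $T_0\le1$ finitely many times along the way.

***Step 1: invariance and error bounds.*** Let $K':=\{V\le v+1\}$ and $b:=\max_{K'}|h|$. As long as $x\in K'$ and $|e|\le b+1$, the derivatives of $e$ and $y$ are bounded, so (R2) gives $|e(t)|\le\sigma|y(t)|+CT$. For small $T_0$ this is less than $b+1$. By compactness, (2) persists for $x$ near $\{V=v\}$ and $|e|\le\sigma_0|h(x)|+CT_0$. Hence $x$ cannot leave $K$, and the solution is complete. The nominal flow also preserves $K$.

On this bounded region, $|f(x,e)-f_0(x)|+|g(x,e)-g_0(x)|\le C|e|$. Gronwall's lemma gives, for $t_j\le s\le t<t_{j+1}$,
$$|e(t)|\le\exp(C(t-s))\Big(|e(s)|+\int_s^t|g_0(x(\theta))|\,d\theta\Big). \tag{5}$$
With $J_t:=[\max\{0,t-T\},t]$, property (R2) then yields
$$|e(t)|\le\exp(CT)\Big(\sigma\max_{J_t}|y|+T\max_{J_t}|g_0(x)|\Big). \tag{6}$$

***Step 2: polynomial approximation.*** Fix $n$ as in Lemma 1 for $h$, and set
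$$z_i:=L^ih,\qquad M(x,r):=\max_{0\le i\le n}r^i|z_i(x)|.$$
Given $\ell\in(0,1]$ and a constant $B$, we call an absolutely continuous curve $x:[0,\infty)\to K$ *$\ell$-admissible* if $|\dot x-f_0(x)|\le BM(x,\ell)$ almost everywhere. The constants in Lemmas 3 and 4 may depend on $B$, but not on $\ell$.

**Lemma 3.** *Let $x$ be $\ell$-admissible, $r\in[\ell,1]$ and $|s-t|\le r$. Then:*

1. *$M(x(s),r)\le CM(x(t),r)$.*
2. *$\big|h(x(s))-\sum_{i=0}^nz_i(x(t))\frac{(s-t)^i}{i!}\big|\le Cr\,M(x(t),r)$.*
3. *There is a constant $r_0\in(0,1]$ such that $\max_{[t,t+r]}|h(x)|\asymp M(x(t),r)$ when $r\le r_0$.*

*Proof.* Let $Z:=(r^iz_i(x))_{0\le i\le n}$, with the norm $\|Z\|:=\max_i|Z_i|=M(x,r)$. Then $\dot Z=r^{-1}\mathcal JZ+w$, where $\mathcal J(Z_0,\dots,Z_n):=(Z_1,\dots,Z_n,0)$. The remainder $w$ consists of the terms $r^i\frac{\partial z_i}{\partial x}(\dot x-f_0)$ and, in the last block, $r^nz_{n+1}$. The former are bounded by $CM(x,\ell)\le CM(x,r)$. The latter is bounded by $Cr^nM(x,1)\le CM(x,r)$, by Lemma 1. Thus $\|w\|\le C\|Z\|$.

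Gronwall's lemma, in either direction of time, gives item 1. Variation of constants gives item 2. Item 3 follows from item 2 and the equivalence of norms on polynomials of degree at most $n$ in the variable $(s-t)/r$. □

Nominal trajectories are $\ell$-admissible for every $\ell$. Hence
$$Y(x,r)\asymp M(x,r),\qquad x\in K,\ r\in(0,1]. \tag{7}$$
For $r>r_0$, this uses item 1 and $Y(x,r)\ge Y(x,r_0)\gtrsim M(x,r_0)\ge r_0^nM(x,r)$.

***Step 3: the possible indices.*** Let
$$\mu(r):=\inf\{M(x,r)/|g_0(x)|:\ x\in K,\ g_0(x)\ne0\}.$$
This function is finite, definable in $\mathbb R_{\rm an}$, and satisfies $r^n\mu(1)\le\mu(r)\le\mu(1)$. If $\mu(1)=0$, then $\mu\equiv0$ and $\kappa=\infty$. Otherwise, Lemma 2 and (7) show that $\kappa$ is rational and that
$$\mu(r)\asymp r^\kappa,\qquad r\in(0,1]. \tag{8}$$
In particular, the infimum in (3) is attained.

Suppose that $\kappa<1$. For $t\le r$, relations (7), (8) and Lemma 3 give $|z_1(\varphi_t(x))|\le|g_0(\varphi_t(x))|\le Cr^{-\kappa}Y(x,r)$. By integration,
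$$Y(x,r)\le|h(x)|+Cr^{1-\kappa}Y(x,r).$$
For a fixed small $r$ we get $Y(x,r)\le2|h(x)|$. Hence $|g_0|\lesssim|h|$ on $K$, and $\kappa=0$. This proves the first assertion of the theorem, and shows that $\kappa=0$ if and only if $|g_0|\lesssim|h|$ on $K$.

***Step 4: the covering estimate.*** Define the local time scale of the output as
$$\rho(x):=\max\{r\in[0,1]:\ r^i|z_i(x)|\le|h(x)|\ \text{ for }1\le i\le n\}.$$
For $r\in(0,1]$, we have $r\le\rho(x)$ if and only if $M(x,r)=|h(x)|$.

**Lemma 4.** *Let $x$ be $\ell$-admissible, let $r\in[\ell,1]$, and let $I$ be an interval of length one. The set $\{t\in I:\rho(x(t))<r\}$ can be covered by $C$ intervals of length $r$.*

*Proof.* The set is empty if $n=0$, so let $n\ge1$. Fix $t$ and let $a_i:=|z_i(x(t))|/i!$. Call $d>0$ *critical for $t$* if the ratio of two nonzero terms $a_id^i$, $a_jd^j$ with $i\ne j$ lies in $[\frac1{2n},2n]$. For each pair $i,j$, these $d$ form an interval whose endpoints have ratio at most $4n^2$. Thus $\lfloor\log_2d\rfloor$ takes at most $m$ values on the critical numbers, where $m$ depends only on $n$.

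Suppose that $d:=|s-t|\in[\ell,r_1]$ is not critical for $t$, where $r_1$ is a small constant. The largest term $a_id^i$ is then at least twice the sum of the others. Items 2 and 1 of Lemma 3, applied at scale $d$, give
$$|h(x(s))|\ge\Big(\frac1{2\,n!}-Cr_1\Big)M(x(t),d)\ge\frac1A\,M(x(s),d)$$
for a constant $A\ge1$. Consequently $\rho(x(s))\ge d/A$.

Now let $F$ be a subset of $\{\rho(x(\cdot))<r\}$ which lies in an interval of length $r_1$ and has mutual distances at least $Ar$. By the previous paragraph, $|s-t|$ is critical for $t$ whenever $s,t\in F$ are distinct. Thus $F$ has the following property:

$(P_m)$ For each $t\in F$, the quantity $\lfloor\log_2|s-t|\rfloor$ takes at most $m$ values on $s\in F\setminus\{t\}$.

We claim that a finite set with $(P_m)$ has at most $4^m$ points. This is clear for $m=0$. For $m\ge1$, let $D>0$ be its diameter and cut its convex hull into four equal intervals. Distances within one piece are at most $D/4$. Every point also has a partner in $F$ at distance at least $D/2$, which accounts for a value not taken within its piece. Each piece therefore has $(P_{m-1})$, and the claim follows by induction.

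Taking $F$ maximal, we cover the relevant times in an interval of length $r_1$ by $4^m$ intervals of length $2Ar$. The lemma follows. □

***Step 5: solutions are admissible.*** In Steps 5 and 6, assume that $T\le\sigma$ and that, for some $k\ge1$,
$$|g_0(x)|\le Cr^{-k}M(x,r),\qquad x\in K,\ r\in(0,1]. \tag{9}$$
Set $\ell:=\lambda^{1/k}$, so that $T=\sigma\ell^k\le\ell$.

Let $\omega(t):=M(x(t),\ell)$ and $\omega^*(t):=\max_{J_t}\omega$. By (6), and (9) with $r=\ell$, we have $|e(t)|\le C\omega^*(t)$. The computation in the proof of Lemma 3 then gives, almost everywhere,
$$|\dot\omega|\le(\ell^{-1}+C)\,\omega+C\omega^*.$$
If $\omega(0)=0$, Gronwall's lemma applied to $\max_{[0,t]}\omega$ gives $\omega\equiv0$.

If $\omega(0)>0$, suppose that $\omega^*\le4\omega$ on $[0,t]$. Then $|\dot\omega|\le(\ell^{-1}+C)\omega$ on $[0,t]$, with a larger $C$. Hence $\omega(t)>0$ and, for small $T_0$,
$$\omega^*(t)\le\exp(1+CT)\,\omega(t)\le3\omega(t).$$
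Since $\omega^*(0)=\omega(0)$, continuity shows that $\omega^*\le4\omega$ for all times.

In both cases $|e|\lesssim M(x,\ell)$. Every solution is therefore $\ell$-admissible, with $B$ independent of $T$ and $\sigma$.

***Step 6: the upper bound.*** Let $t_j$ be effective, $\Delta:=t_j-t_{j-1}$ and $r:=\max\{\rho(x(t_j)),\ell\}$. We claim that
$$\Delta\ge c\,\sigma r^k. \tag{10}$$
If $r=\ell$, this follows from (R1). If $\Delta\ge r$, it is immediate. Otherwise $\Delta<r=\rho(x(t_j))$, and (5), (9) and Lemma 3 give
$$|e(t_j^-)|\le C\Delta r^{-k}M(x(t_j),r)=C\Delta r^{-k}|y(t_j)|.$$
The left side is nonzero, so $y(t_j)\neq0$. It is also at least $\sigma|y(t_j)|$, which proves (10).

Sort the effective transmissions of a unit interval according to $\rho=\rho(x(t_j))$. By (10), at most $C/\sigma$ of them have $\rho=1$. The others fall in the class $\{\rho<\ell\}$, to which we assign the scale $r=\ell$, or in a class $\{\max(\ell,r/2)\le\rho<r\}$ with $r=2^{-i}\ge\ell$. By Lemma 4, a class of scale $r$ is covered by $C$ intervals of length $r$. By (10), its elements are at least $c\sigma r^k$ apart. It thus has at most $Cr^{1-k}/\sigma$ elements. Summing over the scales gives
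$$N(s,s+1]\lesssim\begin{cases}\sigma^{-1}(1+\ln(1/\ell))&k=1,\\ \sigma^{-1}\ell^{1-k}&k>1.\end{cases} \tag{11}$$
In both cases the right side equals $\Phi_k(\lambda)/T$.

For $1\le\kappa<\infty$, take $k=\kappa$, which is allowed by (8). For $\kappa=0$, we have $|z_1|\le|g_0|\lesssim|h|$, so we may use $n=0$ and $k=1$. Then $\rho\equiv1$, and the count is at most $C/\sigma$. For $\kappa=\infty$ or $T>\sigma$, (R1) gives the required bound $C/T$. This proves (a).

***Step 7: a general lower bound.*** Let $x_0\in K$ with $g_0(x_0)\ne0$, and let $r\le r_2$, where $r_2\le1$ is a small constant. For any solution from $x_0$, set
$$E:=\sup_{[0,r]}|e|,\qquad G:=\max_{0\le t\le r}|g_0(\varphi_t(x_0))|.$$
Gronwall's lemma gives $|x(t)-\varphi_t(x_0)|\le CrE$ on $[0,r]$. By (6), $E\le C(\sigma Y(x_0,r)+TG)+CrE$. For small $r_2$, it follows that
$$E\lesssim\sigma Y(x_0,r)+TG. \tag{12}$$

Next, $\int_0^tg(x,e)\,ds=e(t)+\sum_{0<t_j\le t}e(t_j^-)$, and the integrand differs from $g_0(\varphi_s(x_0))$ by at most $CE$. For small $r_2$, this gives
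$$\max_{t\le r}\Big|\int_0^tg_0(\varphi_s(x_0))\,ds\Big|\le(N(0,r]+2)\,E. \tag{13}$$

To bound the left side from below, apply Lemmas 1 and 3 to $g_0$ in place of $h$, along the nominal flow. Let $\widetilde M$ be the corresponding value of $M(x_0,r)$, so that $G\lesssim\widetilde M$. By equivalence of norms, the integral from $0$ to $t$ of the Taylor polynomial has maximal norm at least $cr\widetilde M$ on $[0,r]$. The remainder contributes at most $Cr^2\widetilde M$. The left side of (13) is therefore at least $crG$.

By (7) and the definition of $\mu$, we can choose $x_0$ with $Y(x_0,r)\le(C\mu(r)+T)|g_0(x_0)|$. Since $|g_0(x_0)|\le G$, relations (12) and (13) yield
$$N(0,r]+2\ge\frac{c\,r}{\sigma\mu(r)+T}. \tag{14}$$

The choice $r=r_2$ proves (b) when $\kappa=0$, when $\kappa=\infty$, and whenever $\lambda$ is bounded below by a constant. For $1<\kappa<\infty$, take $r=r_2\lambda^{1/\kappa}$. Then $\sigma\mu(r)\lesssim T$ by (8), and (b) follows.

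***Step 8: the logarithmic lower bound.*** It remains to treat $\kappa=1$ and small $\lambda=T/\sigma$. We have $\inf_K\rho=0$, since otherwise (9) with $r=\inf_K\rho$ would give $|g_0|\lesssim|h|$, that is, $\kappa=0$. Choose $x_0\in K$ with $\rho(x_0)<\lambda$. For $r\ge\lambda$, the maximum defining $M(x_0,r)$ is positive and is attained at some $i\ge1$.

For a solution from $x_0$, let $U(r):=\max_{[0,r]}|y|$. By Step 5 and Lemma 3, $U(r)\asymp M(x_0,r)>0$ for $r\in[\lambda,r_0]$. Let $A>1$ and $A\lambda\le r\le r_0$. Then $M(x_0,r/A)\le M(x_0,r)/A$, so
$$U(r/A)\le(C/A)\,U(r).$$
Here and below, $C$ does not depend on $A$. By (9) and Lemma 3, $|g_0(x)|\le CU(r)/r$ on $[0,r]$. Hence (6) gives
$$E:=\sup_{[0,r]}|e|\le\sigma\exp(CT)(1+C/A)\,U(r).$$

We have $|\hat y(r/A)|\le U(r/A)$, each effective transmission changes $\hat y$ by at most $E$, and $|y|\le|\hat y|+E$. Thus $U(r)\le U(r/A)+(N(r/A,r]+1)E$. Combining the last three inequalities,
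$$\sigma\,(N(r/A,r]+1)\ge\exp(-CT)\,\frac{1-C/A}{1+C/A}\ge\frac{1+\sigma_0}{2},$$
where the last step holds once $A$ is fixed large and $T_0$ is small. Therefore $N(r/A,r]\ge(1-\sigma_0)/(2\sigma)$. The values $r=r_0A^{-i}\ge A\lambda$ provide $\lfloor\log_A(r_0/\lambda)\rfloor$ disjoint intervals of this kind. This proves (b). □

**Proof of Proposition 1.** (a) Let $p>q\ge1$ be integers. Consider the plant
$$\dot a=-a,\quad\dot b=-b,\quad\dot\xi_i=-\xi_i+\xi_{i+1}\ \ (1\le i\le p),\quad\dot\zeta=-\zeta+\hat u-a^{q-1}b,$$
where $\xi_{p+1}:=b^q$ and $y=(\zeta,a^q,\xi_1)$. The controller is $\dot x_c=-qx_c-\hat y_1$, $u=x_c$. The linearization of $f_0$ is Hurwitz, so Assumption 2 holds with a quadratic $V$ and small $v,\sigma_0$.

Take $n\ge p$ and write $M=M(x,r)$. We have $|a|^q\le M$ and $|b|^q=|(1+L)^p\xi_1|\lesssim r^{-p}M$. Hence $|a^{q-1}b|\lesssim r^{-p/q}M$. Since $x_c=L\zeta+\zeta+a^{q-1}b$ and $g_0=(-Lh,\,qx_c+\zeta)$, we obtain $|g_0|\lesssim r^{-p/q}M$. Thus $\kappa\le p/q$.

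Conversely, fix a small $b>0$ and start from $a=br^{p/q}$, $x_c=a^{q-1}b$, $\xi=0$, $\zeta=0$. Along the nominal flow, $w:=x_c-a^{q-1}b$ satisfies $\dot w=-qw-\zeta$ and $\dot\zeta=-\zeta+w$. Hence $\zeta\equiv0$. Also $|\xi_1(t)|\lesssim t^p$, so $Y(x,r)\lesssim r^p$. On the other hand, $|g_0(x)|\ge q|x_c|\asymp r^{p-p/q}$. Thus $\kappa\ge p/q$.

(b) Take $\dot x_1=-x_1$, $\dot x_2=-x_2$, $\dot x_3=-\hat y_2$, and
$$y=\big(\exp(-x_2^{-2})\sin(x_1/x_2^2),\ x_3\big),$$
where $y_1=0$ if $x_2=0$. This output is $C^\infty$ and $|y|\le|x|$. Assumption 2 holds with $V=|x|^2$, $v=1$ and any $\sigma_0<1$.

Start from $x(0)=(1/2,\sqrt{3T/\pi},0)$. Then $y_2\equiv0$, and the phase of the sine is $\frac{\pi}{6T}\exp(t)$. On $[0,1]$, consecutive zeros of $y_1$ are between $2T$ and $6T$ apart. By (R2) and $\sigma<1$, between two consecutive zeros there is a time at which $\hat y_1$ has the strict sign of $y_1$. Thus $\hat y_1$ changes in every subinterval of $[0,1]$ of length $20T$. □

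**Proof of Proposition 2.** If $\ker\mathcal O_k\subset\ker\mathcal A_2$, take $n\ge k$. Then $|\mathcal A_2x|\lesssim|\mathcal O_kx|\lesssim r^{-k}M(x,r)$, so $\kappa\le k$. Otherwise, there is $x\in K\cap\ker\mathcal O_k$ with $\mathcal A_2x\ne0$. For this state $Y(x,r)\lesssim r^{k+1}$, so $\kappa\ge k+1$. □

**Proof of Proposition 3.** The nominal output from a nonzero state has the form $t^m\exp(\alpha t)(P(t)+o(1))$ as $t\to\infty$, where $P$ is a nonzero finite sum of sinusoids with nonzero frequencies. Since $P$ has zero mean and positive mean square, this output takes both signs. By compactness, there are $S_0,a>0$ such that the nominal output from any unit vector takes a value above $2a$ and a value below $-2a$ on $[0,S_0]$.

Normalize $|x(0)|=1$. By linearity, (6) holds globally. As $T\le\sigma$, it gives $|e(t)|\le C\sigma\max_{[0,t]}|x|$. Gronwall's lemma then yields $|e(t)|+|x(t)-\varphi_t(x(0))|\le C\sigma$ on $[0,S_0]$. For small $\epsilon$, the state therefore does not vanish on $[0,S_0]$, and there are $t'<t''\le S_0$ with $|\hat y(t')|\ge a$ and $y(t'')=0$.

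Since $|\dot y|\le C$ on $[0,S_0]$, (6) also gives $|e|\le C\sigma(|y|+\lambda)$, and hence
$$|\hat y|+\lambda\le(1+C\sigma)(|y|+\lambda).$$
Each effective transmission thus divides $|\hat y|+\lambda$ by at most $1+C\sigma$. At $t''$, this quantity is at most $(1+C\sigma)\lambda$. It follows that $a\le(1+C\sigma)^{N(t',t'']+1}\lambda$. For small $\epsilon$, we obtain $N(0,S_0]\ge c\sigma^{-1}\ln(1/\lambda)\ge1$.

We now restart the argument at the last transmission in $(0,S_0]$, using homogeneity. Each round lasts at most $S_0$ and contains at least $c\sigma^{-1}\ln(1/\lambda)$ new effective transmissions, which proves the claim. □

**Proof of Corollary 1.** The output block of $g_0$ is $-Lh$. The input block, when present, is
$$-\frac{\partial g_c}{\partial x_c}f_c=-L\big(g_c(x_c,h(x))\big)+\frac{\partial g_c}{\partial y}Lh.$$
Hence $|g_0|\lesssim|L\psi|$ on $K$. Defining $M$ from $\psi$ with $n\ge1$, we obtain (9) with $k=1$. The bound on $e$ in Step 1, estimates (5) and (6), Lemmas 3 and 4, and the derivation of (11) use only analyticity, (R1), (R2), (9), $\sigma\le1$ and $x(t)\in K$. They therefore apply with $\psi$ in place of $h$, and (11) gives the result for $T\le\sigma$. For $T>\sigma$, it follows from (R1). □
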